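# A sharp threshold for the consistency of the robust adjusted profile score in two-sample summary-data Mendelian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust adjusted profile score (RAPS) of Zhao, Wang, Hemani, Bowden and Small is a standard tool for Mendelian randomization with weak and pleiotropic instruments. Its asymptotic normality was proved assuming consistency, and consistency was left open. We show that the answer depends on the loss function and on the size of the causal effect. For every loss of Huber type there is a sharp threshold on the standardized effect. Below it, with probability tending to one, the RAPS equations have exactly one root, and this root is consistent and asymptotically normal. Above it, inconsistent roots can persist. For the usual Huber loss the threshold is about 6.47, whereas for Tukey's loss inconsistent roots can occur at every effect size, including zero. We then construct a robust initial estimator from which Newton's method finds the correct root, for either loss and any effect size. With Tukey's loss, the resulting inference also tolerates a growing number of arbitrary outliers. The number of instruments need not be proportional to the sample size, and their average strength may tend to zero.

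## 1 Introduction

Epidemiologists often need to know whether a risk factor causes a disease when no trial is available. Mendelian randomization (MR) addresses this question by using genetic variants as instrumental variables [4]. Most variants are only weakly associated with the risk factor. Many are also pleiotropic, meaning that they influence the outcome by other routes.

Zhao, Wang, Hemani, Bowden and Small [16] introduced RAPS to handle both difficulties using summary statistics alone. Their limit theorem for RAPS [16, Theorem 5.2] takes the consistency of the estimator as a hypothesis. They left open whether this hypothesis holds, and whether a provably robust and consistent estimator is available to initialize the equations. This paper answers both questions.

### 1.1 Two-sample MR with summary data

For each of $p$ variants we observe an estimated association $\hat\gamma_j$ with the exposure and an estimated association $\hat\Gamma_j$ with the outcome. The causal effect is $\beta_0$, and $\alpha_j$ is the direct effect of variant $j$. All parameters may depend on $p$, and limits are taken as $p\to\infty$.

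**Assumption 1.** Given the $\alpha_j$, the $2p$ variables $\hat\gamma_j\sim \mathrm N(\gamma_j,\sigma_{Xj}^2)$ and $\hat\Gamma_j\sim \mathrm N(\beta_0\gamma_j+\alpha_j,\sigma_{Yj}^2)$ are independent. The standard errors are known, the ratio of any two of them is uniformly bounded, and $\beta_0$ is bounded.

The following two models correspond to Models 2 and 3 of [16].

**Model 1** (Systematic pleiotropy). The $\alpha_j$ are i.i.d. $\mathrm N(0,\tau_0^2)$, with $\tau_0^2\ge0$ unknown.

**Model 2** (Systematic and idiosyncratic pleiotropy). Data are generated from Model 1. Then, for $j$ in an unknown nonrandom set $S$, the $\hat\Gamma_j$ are replaced by arbitrary values.

Write $\vartheta=(\beta,\tau^2)$ and
$$
v_j=\sigma_{Xj}^2\beta^2+\sigma_{Yj}^2+\tau^2,\qquad w_j=\frac{\sigma_{Xj}^2}{v_j},\qquad t_j=\frac{\hat\Gamma_j-\beta\hat\gamma_j}{\sqrt{v_j}},\qquad u_j=-\partial_\beta t_j=\frac{\hat\gamma_j}{\sqrt{v_j}}+\beta w_jt_j .
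$$
Let $\rho$ be a loss function, $R\sim\mathrm N(0,1)$ and $\delta=\mathbb E[R\rho'(R)]$. The RAPS is $\boldsymbol\psi=(\psi_1,\psi_2)$, where
$$
\psi_1(\vartheta)=\sum_{j=1}^p\rho'(t_j)u_j,\qquad \psi_2(\vartheta)=\sum_{j=1}^p w_j\{t_j\rho'(t_j)-\delta\}. \tag{1.1}
$$
Put $\sigma=\min_j\sigma_{Yj}$. A *root* is a solution of $\boldsymbol\psi=\mathbf 0$ in $\mathcal P=\mathbb R\times[-\sigma^2/2,\infty)$. Slightly negative values of $\tau^2$ are allowed so that $\tau_0^2=0$ is not a boundary case.

### 1.2 A motivating example

The running example of [16] estimates the effect of body mass index (BMI) on systolic blood pressure. It uses $p=160$ variants, with sample sizes $n_X=152893$ and $n_Y=317754$. Two losses are applied:

- Huber's loss, $\rho'(t)=\max\{-k,\min(t,k)\}$, with $k=1.345$;
- Tukey's loss, $\rho'(t)\propto t(1-t^2/k^2)_+^2$, with $k=4.685$.

The limit theorem in [16] does not guarantee that the computed root is the right one. It also requires $p\asymp n=\min(n_X,n_Y)$ and a bounded third derivative of $\rho$. In the example $n/p$ is nearly 1000, and Huber's loss has a discontinuous second derivative.

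### 1.3 Statistical challenges and organization of the paper

A theory of RAPS has to overcome three difficulties.

1. *Multiple roots.* The system (1.1) is not defined by optimizing a criterion, and it tends to zero at infinity.
2. *Weak instruments.* The information about $\beta_0$ can be much smaller than $p$, so a uniform law of large numbers is too crude.
3. *Outliers.* RAPS was designed for Model 2, but the theory in [16] covers only Model 1.

Estimators based on squared error are well understood. For that loss, all roots of (1.1) in a bounded set are consistent [16, Theorem 4.1]. Ye, Shao and Kang [12] proved asymptotic normality of a debiased inverse-variance weighted estimator with many weak instruments, and Ma, Wang and Wu [6] also removed selection bias. Tse [10] gives a recent comparison of such estimators. None of them limits the influence of an outlier.

Robust scores have been extended to empirical Bayes weights [15] and to several exposures [11]. In [15], multiple roots are handled by a practical rule based on proximity to a profile likelihood estimate. The classical work on robust errors-in-variables regression [2, 3, 14] does not treat unequal variances with an unknown additive overdispersion and a vanishing average signal. We know of no earlier result that settles global identification for (1.1) with a robust loss.

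Section 2 proves that a consistent, asymptotically normal root exists, under much weaker design conditions than in [16]. Section 3 contains the main result, the sharp threshold for this root to be the only one. Section 4 shows how to find it when other roots or outliers are present. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 Systematic pleiotropy: Local theory

### 2.1 Instrument strength and loss function

Define the dimensionless quantities
$$
\mu=\frac{\|\boldsymbol\gamma\|_2^2}{\sigma^2},\qquad \gamma_*=\frac{\|\boldsymbol\gamma\|_\infty}{\sigma},\qquad \omega^2=1+\frac{\tau_0^2}{\sigma^2},\qquad N=\sqrt{\mu+p},\qquad \Delta=\frac{\omega N}{\mu}.
$$
The average instrument strength $\kappa=p^{-1}\sum_j\gamma_j^2/\sigma_{Xj}^2$ satisfies $\mu\asymp p\kappa$.

**Assumption 2.** $\Delta\to0$ and $\gamma_*N/\mu\to0$.

The standard error of $\hat\beta$ will be of order $\Delta$, so the first condition only asks that it vanish. When $\omega$ is bounded, this is the condition $\kappa\sqrt p\to\infty$ used for non-robust estimators [12, 16]. The second condition reduces to $\|\boldsymbol\gamma\|_\infty/\|\boldsymbol\gamma\|_2\to0$ when $\kappa$ is bounded away from zero.

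By comparison, [16, Theorem 5.2] requires
$$
p\asymp n\asymp\sigma^{-2},\qquad \|\boldsymbol\gamma\|_2\asymp1,\qquad p\tau_0^2\asymp 1,\qquad \|\boldsymbol\gamma\|_3^3=O(p^{-1/2}). \tag{2.1}
$$
These conditions imply Assumption 2, and they force $\kappa\asymp1$.

Let $c_1=\mathbb E[\rho'(R)^2]$, $c_2=\operatorname{Var}(R\rho'(R))/2$, $c_3=\mathbb E[R^2\rho''(R)]$ and $c_4=(\delta+c_3)/2$.

**Assumption 3.** The function $\rho'$ is odd, bounded and absolutely continuous. Its derivative has a bounded even version $\rho''$ that is Lipschitz or of bounded variation. Moreover, $\delta>0$ and $c_4>0$.

We call such a loss *of Huber type* if $\rho''$ is nonincreasing on $[0,\infty)$. We call it *redescending* if $\rho'$ and $\rho''$ vanish outside a bounded interval. The two losses in Section 1.2 are examples of the two kinds.

### 2.2 Consistency and asymptotic normality

With $v_j$ and $w_j$ evaluated at $\vartheta_0=(\beta_0,\tau_0^2)$, set
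$$
\mathbf V_1=\sum_{j=1}^p\begin{pmatrix}c_1\{\gamma_j^2+w_j(\sigma_{Yj}^2+\tau_0^2)\}/v_j&0\\0&2c_2w_j^2\end{pmatrix},\qquad
\mathbf V_2=\sum_{j=1}^p\frac1{v_j}\begin{pmatrix}\delta\gamma_j^2&\delta\beta_0w_j\\0&c_4w_j\end{pmatrix}.
$$
These are the matrices found in [16]. We measure distance from the truth by
$$
z(\vartheta)=\Big(\frac{\beta-\beta_0}{\Delta},\ \frac{\sqrt p\,(\tau^2-\tau_0^2)}{\sigma^2\omega^2}\Big).
$$

**Theorem 2.1.** *In Model 1, under Assumptions 1–3, a root exists with probability tending to one. Let $\hat\vartheta$ be a root minimizing $|z|$. Then $z(\hat\vartheta)=O_p(1)$, and for each fixed $M$ the probability that another root has $|z|\le M$ tends to zero. Furthermore,*
$$
\mathbf V_1^{-1/2}\mathbf V_2(\hat\vartheta-\vartheta_0)\xrightarrow{d}\mathrm N(\mathbf 0,\mathbf I_2). \tag{2.2}
$$
*This remains true when $(\beta_0,\tau_0^2,\gamma_j^2)$ is replaced by $(\hat\beta,\hat\tau^2,\hat\gamma_j^2-\sigma_{Xj}^2)$ in $\mathbf V_1$ and $\mathbf V_2$.*

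The definition of $\hat\vartheta$ involves the true parameter, so it is not yet an estimator. The next two sections remove this dependence.

## 3 Systematic pleiotropy: A threshold for global identification

### 3.1 Derivation of the threshold

For $T\sim\mathrm N(m,s^2)$, define the following smooth functions of $(m,s)$:
$$
F=\mathbb E\rho'(T),\qquad B=\mathbb E\rho''(T),\qquad A=mF,\qquad H=\mathbb E[T\rho'(T)].
$$
Stein's identity gives $H=A+s^2B$. In particular, $B(0,1)=H(0,1)=\delta$.

Put $b=\beta_0-\beta$ and $d=\tau^2-\tau_0^2$. In Model 1, $t_j\sim\mathrm N(m_j,s_j^2)$ with $m_j=b\gamma_j/\sqrt{v_j}$ and $s_j^2=1-d/v_j$. Applying Stein's identity to $\hat\gamma_j$ shows that the summands in (1.1) have means
$$
\bar\psi_{1j}=\frac{\gamma_j}{\sqrt{v_j}}F+\beta w_j(H-B),\qquad \bar\psi_{2j}=w_j(H-\delta), \tag{3.1}
$$
where the functions are evaluated at $(m_j,s_j)$. Hence, for any real $c$,
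$$
b(\bar\psi_{1j}-c\beta\bar\psi_{2j})=A+\lambda_js_j^2\{H-B-c(H-\delta)\},\qquad
\lambda_j=\frac{b\beta\sigma_{Xj}^2}{\sigma_{Xj}^2\beta^2+\sigma_{Yj}^2+\tau_0^2}. \tag{3.2}
$$

For squared error, $B\equiv\delta$, so the term in braces vanishes at $c=1$. This is the contrast used in [16, Theorem 4.1]. For a robust loss the term cannot be cancelled, and we ask instead whether $A$ can dominate it.

Let $\rho$ be of Huber type. Call $\lambda\in\mathbb R$ *admissible* if, for some $c\in\mathbb R$,
$$
A+\lambda s^2\{H-B-c(H-\delta)\}\ge0\quad\text{for all } m\in\mathbb R,\ 0<s\le1. \tag{3.3}
$$
Since $A\ge0$, the admissible values form an interval containing zero. Define the *standardized effect*
$$
\theta=\max_j\frac{|\beta_0|\sigma_{Xj}}{(\sigma_{Yj}^2+\tau_0^2)^{1/2}}.
$$
The function $x\mapsto x(\theta-x)/(1+x^2)$ has extreme values $\lambda_\pm(\theta)=(-1\pm\sqrt{1+\theta^2})/2$. Thus $\lambda_-(\theta)\le\lambda_j\le\lambda_+(\theta)$ for every $\beta$ and $j$. This leads to the definition
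$$
\theta^*=\sup\{\theta\ge0:\ \lambda_-(\theta)\text{ and }\lambda_+(\theta)\text{ are admissible}\},
$$
which depends only on the loss.

### 3.2 Uniqueness and consistency

We call a sequence of designs *regular* if $\beta_0$ and $p\tau_0^2>0$ are fixed, $\boldsymbol\gamma\ne\mathbf 0$, and $\sqrt p(\gamma_j,\sigma_{Xj},\sigma_{Yj})$ ranges over a fixed finite set with positive limiting frequencies. Regular designs satisfy Assumptions 1 and 2, and also (2.1) with $n=p$.

A regular sequence has a *spurious root* if, with probability tending to one, some root has $(\beta,p\tau^2)$ in a fixed compact subset of $(\mathbb R\setminus\{\beta_0\})\times(0,\infty)$.

**Theorem 3.1** (Sharp threshold). *Consider Model 1 and a loss of Huber type.*

1. *Suppose Assumptions 1 and 2 hold and $\limsup\theta<\theta^*$. Then, with probability tending to one, the RAPS equations have exactly one root in $\mathcal P$. It is consistent and satisfies all conclusions of Theorem 2.1.*
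2. *For every $\theta_1>\theta^*$, some regular sequence of designs with $\theta\le\theta_1$ has a spurious root.*

Part 1 places no compactness restriction on the search region. Part 2 shows that the consistency theorem for squared error [16, Theorem 4.1] does not extend to these losses, even under (2.1).

To evaluate the threshold, let
$$
\zeta=\sup_{0<s<1}\frac{1-\delta/B(0,s)}{1-s^2},\qquad h(x)=\frac{2\sqrt{1-x}}{x}.
$$

**Theorem 3.2.** *For every loss of Huber type, $0<\zeta<1$ and $\min\{h(\zeta),2\sqrt2\}\le\theta^*\le h(\zeta)$. For Huber's loss with $0<k\le\sqrt2$,*
$$
\theta^*=\frac{2\sqrt{1-\zeta}}{\zeta},\qquad \zeta=\sup_{0<s<1}\frac1{1-s^2}\Big\{1-\frac{2\Phi(k)-1}{2\Phi(k/s)-1}\Big\},
$$
*where $\Phi$ is the standard normal distribution function.*

At $k=1.345$, numerical evaluation of the supremum gives $\zeta\approx0.265$ and $\theta^*\approx6.47$.

### 3.3 Failure of redescending losses

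For Tukey's loss, no effect size is small enough to exclude spurious roots.

**Theorem 3.3.** *Consider Model 1 and a redescending loss. For every $\beta_0\in\mathbb R$, some regular sequence of designs in which all $2p$ standard errors are equal has a spurious root.*

### 3.4 Example (continued)

For marginal regressions in two samples from one population,
$$
\frac{\sigma_{Xj}}{\sigma_{Yj}}\approx\frac{\mathrm{sd}(X)}{\mathrm{sd}(Y)}\sqrt{\frac{n_Y}{n_X}},
$$
where $X$ is the exposure and $Y$ the outcome. In the BMI example the square root is 1.44. To reach the threshold for Huber's loss, one standard deviation of BMI would have to change blood pressure by about 4.5 standard deviations or more. Any plausible effect is well below this.

## 4 Idiosyncratic pleiotropy: Finding the correct root

### 4.1 A corrected score

Zhao et al. [16] suggested starting from a robust and consistent estimator, as in MM-estimation [13]. We construct one by the corrected score principle of Stefanski [9] and Nakamura [7]. Let $\chi=2\Phi-1$ and
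$$
U(\beta)=\sum_{j=1}^p\Big\{\frac{\hat\gamma_j}{\sqrt{v_j}}\chi(t_j)+\beta w_j\chi'(t_j)\Big\}\Big|_{\tau^2=0}.
$$
The second term exactly cancels the bias caused by measurement error in $\hat\gamma_j$, whatever the value of $\tau_0^2$. Thus $U$ is a bounded analogue of the debiased estimating function of [12].

Let $\tilde\beta$ be any zero of $U$. Let $\tilde\tau^2\ge-\sigma^2/2$ solve the monotone equation
$$
\sum_{j=1}^p\big\{e^{-t_j(\tilde\beta,\tau^2)^2/2}-2^{-1/2}\big\}=0. \tag{4.1}
$$
Either estimate is set to zero if its equation has no solution. Write $\tilde\vartheta=(\tilde\beta,\tilde\tau^2)$.

### 4.2 Asymptotics

We measure the outlying instruments by $L=\sum_{j\in S}(1+|\gamma_j|/\sigma)$. This quantity does not involve the size of their direct effects.

**Theorem 4.1.** *In Model 2, suppose Assumptions 1 and 2 hold and $(\omega+\gamma_*)L/\mu\to0$. Then $U$ has a zero with probability tending to one, and uniformly over its zeros,*
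$$
\tilde\beta-\beta_0=O_p\{\omega(N+L)/\mu\}=o_p(1).
$$
*If also $L=O(N)$ and $|S|=O(\sqrt p)$, then $z(\tilde\vartheta)=O_p(1)$.*

In regular designs, $\tilde\beta$ is therefore consistent whenever $|S|=o(p)$.

**Theorem 4.2.** *Let Assumptions 1–3 hold. Suppose that either*

1. *Model 1 holds; or*
2. *Model 2 holds, the loss is redescending, $|S|=o(\sqrt p)$ and $L=o(N)$.*

*Then, with probability tending to one, Newton's iteration for $\boldsymbol\psi=\mathbf 0$ started at $\tilde\vartheta$ converges to a root. This root satisfies all conclusions of Theorem 2.1.*

No threshold condition is needed here. In regular designs, case 2 allows any $o(\sqrt p)$ outliers. This order cannot be improved for the joint limit (2.2), as shown at the end of the proof.

## 5 Discussion

The two usual losses call for different practice. With Huber's loss and a standardized effect below about 6.47, the root is asymptotically unique in Model 1, so the choice of starting value cannot lead to a wrong root. With Tukey's loss the choice matters even under the causal null. The estimator of Section 4 makes that choice correctly and keeps the usual standard errors valid in the presence of outliers.

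The threshold is a worst-case statement over designs. A particular design above it may still have a unique root, and we have not decided the boundary case $\theta=\theta^*$. When $\kappa\to0$, our condition on the largest instrument is stronger than the one in [12]. Finally, all results are asymptotic, and they retain the independent variants, known standard errors and normal systematic pleiotropy assumed in [16].

## Appendix A: Proofs

### A.1 Notation and two lemmas

The estimating equations are unchanged when the data, the standard errors and $\tau$ are multiplied by a common constant. Except in the two counterexamples, we therefore take $\sigma=1$. Constants in $\lesssim$ and $\asymp$ do not depend on $p$, $j$ or $\vartheta$. Assumption 2 implies
$$
N/\mu\to0,\qquad \gamma_*^2/\mu\to0,\qquad N^2/\mu=o(\sqrt p). \tag{A.1}
$$

Let $a_j=1+|\gamma_j|$, so that $\sum a_j^2\asymp N^2$. Using the uncontaminated data, put
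$$
\xi_j=1+\frac{|\hat\gamma_j-\gamma_j|}{\sigma_{Xj}}+\frac{|\hat\Gamma_j-\beta_0\gamma_j|}{(\sigma_{Yj}^2+\tau_0^2)^{1/2}}.
$$
The $\xi_j$ have bounded moments of every order. Also $|\hat\gamma_j|\lesssim a_j\xi_j$ and $|t_j-m_j|\le s_j\xi_j$.

Finally, let $g(m)=\min(m^2,|m|)$. For $x\ge0$,
$$
\sum_jg(x\gamma_j)\ge\mu x\min(x,1/\gamma_*). \tag{A.2}
$$

**Lemma A.1.** *In Model 1, let $q_j(\vartheta)$ be a fixed semialgebraic function of $\vartheta$, of $(\hat\gamma_j,\hat\Gamma_j)$ and of a fixed number of model constants. Suppose $|q_j|\le Q_j$ on a set $\mathcal T\subset\mathcal P$. If $f$ is a fixed function of bounded variation, then*
$$
\mathbb E\sup_{\mathcal T}\Big|\sum_j\{q_jf(t_j)-\mathbb E\,q_jf(t_j)\}\Big|\lesssim\Big(\sum_j\mathbb EQ_j^2\Big)^{1/2}.
$$
*The bound also holds, with $Q_j\xi_j$ in place of $Q_j$, if $f$ is bounded and Lipschitz, $\mathcal T=\{|z|\le M\}$, and $t_j$ has Lipschitz constant $\lesssim\xi_j$ as a function of $z$.*

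*Proof.* Call a family of vectors $(f_j(\vartheta))_j$ *Euclidean* for an envelope $(Q_j)$ if the following holds with a fixed $K$. For all nonnegative weights $(r_j)$ and $0<\epsilon\le1$, the set $\{(r_jf_j(\vartheta))_j:\vartheta\in\mathcal T\}$ can be covered by $(K/\epsilon)^K$ balls of radius $\epsilon\|(r_jQ_j)_j\|_2$.

Independent Euclidean processes satisfy the displayed maximal inequality [8, Section 7]. Families of bounded pseudodimension are Euclidean for any envelope. Sums and products of Euclidean families are Euclidean for the sums and products of the envelopes [8, Sections 4–5].

The families $(q_j)$ and $(t_j)$ are semialgebraic, so their pseudodimension is bounded [5]. Monotone transformations preserve this bound, and a function of bounded variation is a difference of two bounded monotone functions. This proves the first claim. For the second, a grid on the disc shows that $(f(t_j))$ is Euclidean for a multiple of $(\xi_j)$. ∎

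**Lemma A.2.** *For a loss of Huber type, the following hold.*

*(a) $B$ is nonnegative, even in $m$ and nonincreasing in $|m|$. Also $0\le A\lesssim m^2$, and $A\gtrsim g(m)$ for $0<s\le2$.*

*(b) $H(m,s)\ge sH(m/s,1)$ for $s\ge1$, and $H(0,s)\le s\delta$ for $s\le1$.*

*(c) The constant $\eta=\sup_{m>0}\{\delta-B(m,1)\}/A(m,1)$ is at most $1/2$. For $s\le1$, we have $s^2\{\delta-B(m,s)\}\le\eta A(m,s)$.*

*Proof.* (a) Boundedness of $\rho'$ forces $\rho''\ge0$. Hence $\rho''$ is a mixture of indicators of symmetric intervals, which gives the claims on $B$. Next, $A=m\int_0^mB(u,s)\,du$. The integrand is bounded, and it is bounded below for small $|u|$, uniformly in $s\le2$.

(b) Write $H(m,s)=s\,\mathbb E[T\rho'(sT)]$ with $T\sim\mathrm N(m/s,1)$, and use the monotonicity of $\rho'$.

(c) For $u\ge0$ and $T\sim\mathrm N(u,1)$,
$$
-\partial_uB(u,1)=uB(u,1)-\mathbb E[T\rho''(T)]\le uB(u,1).
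$$
Since $B(u,1)$ is nonincreasing, Chebyshev's integral inequality gives
$$
\delta-B(m,1)\le\int_0^muB(u,1)\,du\le A(m,1)/2.
$$
For $s\le1$ we have $\rho''(st)\ge\rho''(t)$, so $B(m,s)\ge B(m/s,1)$. Integrating gives $A(m,s)\ge s^2A(m/s,1)$. These two inequalities imply the last claim. ∎

### A.2 Proof of Theorem 2.1

Let $\mathbf D_1=\operatorname{diag}(N/\omega,\sqrt p/\omega^2)$ and $\mathbf D_2=\operatorname{diag}(\Delta,\omega^2/\sqrt p)$. Set
$$
G(z)=\mathbf D_1^{-1}\boldsymbol\psi(\vartheta_0+\mathbf D_2z),\qquad \mathbf J=\mathbf D_1^{-1}\mathbf V_2\mathbf D_2 .
$$
The matrix $\mathbf J$ is triangular. Its diagonal entries are of order one, and its off-diagonal entry is $O(\sqrt p/(N\omega))=O(1)$. Thus $\mathbf J$ and $\mathbf J^{-1}$ are bounded. The diagonal entries of $\mathbf V_1$ have the same orders as those of $\mathbf D_1^2$. We use two lemmas, proved below.

**Lemma A.3.** $\mathbf V_1^{-1/2}\boldsymbol\psi(\vartheta_0)\xrightarrow{d}\mathrm N(\mathbf 0,\mathbf I_2)$.

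**Lemma A.4.** *For each fixed $M$, $\sup_{|z|\le M}\|\nabla G(z)+\mathbf J\|=o_p(1)$.*

Here $\nabla G$ is computed with the chosen version of $\rho''$. Since $\rho'$ is absolutely continuous, integration along segments gives
$$
G(z)-G(z')=-\mathbf J(z-z')+o_p(1)|z-z'|\quad\text{uniformly for }|z|,|z'|\le M. \tag{A.3}
$$
With probability tending to one, $z\mapsto z+\mathbf J^{-1}G(z)$ therefore has Lipschitz constant at most $1/2$ on this disc. The disc then contains at most one root. It contains exactly one if $|\mathbf J^{-1}G(0)|\le M/2$.

As $G(0)=O_p(1)$ and $M$ is arbitrary, we obtain existence, local uniqueness and
$$
z(\hat\vartheta)=\mathbf J^{-1}G(0)+o_p(1). \tag{A.4}
$$
Lemma A.3 now gives (2.2).

For the estimated matrices, Lemma A.1 gives $\sum_j(\hat\gamma_j^2-\sigma_{Xj}^2-\gamma_j^2)/v_j=O_p(N/\omega^2)$ uniformly on the disc. Also $\hat\beta-\beta_0=o_p(1)$ and $\max_j|v_j(\hat\vartheta)/v_j(\vartheta_0)-1|=o_p(1)$. Hence $\mathbf D_1^{-1}(\hat{\mathbf V}_1-\mathbf V_1)\mathbf D_1^{-1}$ and $\mathbf D_1^{-1}(\hat{\mathbf V}_2-\mathbf V_2)\mathbf D_2$ are $o_p(1)$, which proves the last claim.

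*Proof of Lemma A.3.* At $\vartheta_0$, the variables $t_j\sim\mathrm N(0,1)$ and
$$
u_j\sim\mathrm N\big(\gamma_j/\sqrt{v_j},\ w_j(\sigma_{Yj}^2+\tau_0^2)/v_j\big)
$$
are jointly normal and uncorrelated. They are thus independent, as observed in [16]. Since $\rho'$ is odd, $\boldsymbol\psi(\vartheta_0)$ has mean zero and covariance $\mathbf V_1$.

The fourth moments of the normalized summands add up to $O(\sum a_j^4/N^4+1/p)$. This tends to zero by (A.1), so Lyapunov's theorem applies. ∎

*Proof of Lemma A.4.* On the disc, $\beta$ is bounded, $v_j\asymp\omega^2$ and $|m_j|\lesssim|\gamma_j|N/\mu=o(1)$. Direct differentiation gives
$$
|t_j|\lesssim\xi_j,\qquad |u_j|\lesssim\frac{a_j\xi_j}{\omega},\qquad |\partial_\beta u_j|\lesssim\frac{a_j\xi_j}{\omega^2},\qquad |\partial_{\tau^2}u_j|\lesssim\frac{a_j\xi_j}{\omega^3}.
$$
Since $\partial_\beta t_j=-u_j$ and $\partial_{\tau^2}t_j=-t_j/(2v_j)$, the Lipschitz constant of $t_j$ in $z$ is $\lesssim\xi_j$. With $\rho'$ and $\rho''$ evaluated at $t_j$, the summands of (1.1) have derivatives
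$$
\begin{aligned}
\partial_\beta\psi_{1j}&=-\rho''u_j^2+\rho'\,\partial_\beta u_j,\\
\partial_{\tau^2}\psi_{1j}&=-\rho''t_ju_j/(2v_j)+\rho'\,\partial_{\tau^2}u_j,\\
\partial_\beta\psi_{2j}&=-w_ju_j(\rho'+t_j\rho'')-2\beta w_j^2(t_j\rho'-\delta),\\
\partial_{\tau^2}\psi_{2j}&=-(w_j/v_j)\{\tfrac32t_j\rho'+\tfrac12t_j^2\rho''-\delta\}.
\end{aligned} \tag{A.5}
$$
After normalization by $\mathbf D_1$ and $\mathbf D_2$, the coefficients of $1$, $\rho'$ and $\rho''$ in these four lines are bounded by a constant times $\xi_j^2$ times, respectively,
$$
\frac{a_j^2}{\mu},\qquad\frac{a_j}{N\sqrt p},\qquad\frac{a_jN}{\mu\sqrt p},\qquad\frac1p .
$$
Each of these is at most $\varepsilon_j=a_j^2/\mu+1/p$, and $\sum\varepsilon_j^2\to0$ by (A.1). Lemma A.1 yields $\sup\|\nabla G-\mathbb E\nabla G\|=o_p(1)$.

By dominated convergence, $\mathbb E\nabla G=\nabla\mathbb EG$. Since $F$ is odd and $H$ is even in $m$, there are smooth functions $F_1,H_1,H_2$ with
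$$
F=mF_1(m,s),\qquad H-\delta=m^2H_1(m,s)+(s^2-1)H_2(s).
$$
Here $F_1(0,1)=\delta$ and $H_2(1)=c_4$. Thus (3.1) becomes
$$
\bar\psi_{1j}=b\frac{\gamma_j^2}{v_j}(1+b\beta w_j)F_1-d\frac{\beta w_j}{v_j}B,\qquad
\bar\psi_{2j}=w_jm_j^2H_1-d\frac{w_j}{v_j}H_2 .
$$
As functions of $z$, the quantities $b$, $m_j$, $s_j-1$ and $v_j/v_j(\vartheta_0)-1$ tend to zero in $C^1$ on the disc, uniformly in $j$. The normalized sum of the terms containing $H_1$ has $C^1$ norm $O(N^2/(\mu\sqrt p))=o(1)$. Substituting $b=-\Delta z_1$ and $d=\omega^2z_2/\sqrt p$ in the other terms gives $\mathbb EG(z)=-\mathbf Jz+o(1)$ in $C^1$. ∎

### A.3 Proof of Theorem 3.1, part 1

By Theorem 2.1, it suffices to show that the supremum of $|z|$ over all roots is $O_p(1)$. Put
$$
\bar v=1+\beta^2+\tau^2,\qquad x=\frac{|b|}{\sqrt{\bar v}},\qquad D=\frac{|d|}{\bar v},\qquad \bar s^2=\frac{\omega^2+\beta^2}{\bar v}.
$$
Throughout $\mathcal P$ we have $v_j\asymp\bar v$, $s_j\asymp\bar s$, $|m_j|\asymp x|\gamma_j|$, $|s_j^2-1|\asymp D$ and $x\lesssim1$.

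Write $\bar\psi_i=\sum_j\bar\psi_{ij}$. The random part of $\psi_1-\beta\psi_2$ is $\sum\hat\gamma_j\rho'(t_j)/\sqrt{v_j}$. In $\psi_2$, split the factor $t_j$ as $m_j+(t_j-m_j)$. Apply Lemma A.1 with $f=\rho'$ and with $q_j$ equal to each of
$$
\hat\gamma_j\sqrt{\bar v/v_j},\qquad \bar v^{3/2}w_j\gamma_j/\sqrt{v_j},\qquad \bar vw_j(t_j-m_j)/\bar s .
$$
Their envelopes are multiples of $a_j\xi_j$, $|\gamma_j|$ and $\xi_j$. Hence, given $\epsilon>0$, there is an event of probability at least $1-\epsilon$ on which, for all $\vartheta\in\mathcal P$,
$$
|(\psi_1-\beta\psi_2)-(\bar\psi_1-\beta\bar\psi_2)|\lesssim\frac N{\sqrt{\bar v}},\qquad
|\psi_2-\bar\psi_2|\lesssim\frac{x\sqrt\mu+\bar s\sqrt p}{\bar v}. \tag{A.6}
$$
Constants may now depend on $\epsilon$. Work on this event, take $p$ large, and fix any root. Write $A_j=A(m_j,s_j)$, and similarly $B_j$ and $H_j$. We show that
$$
x\lesssim N/\mu,\qquad D\lesssim p^{-1/2}. \tag{A.7}
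$$

*Case 1: $d\ge0$.* Here all $s_j\le1$ and $\bar s\le1$. Choose $0<\theta'<\theta''<\theta^*$ with $\theta\le\theta'$ eventually, and let $r=\max_\pm\lambda_\pm(\theta')/\lambda_\pm(\theta'')<1$.

All the $\lambda_j$ have the sign of $b\beta$. Let $\lambda$ be the one of $\lambda_\pm(\theta'')$ with this sign (either one if $b\beta=0$), and let $c$ be its constant in (3.3). Since $0\le\lambda_j/\lambda\le r$, (3.2) and (3.3) give
$$
b(\bar\psi_1-c\beta\bar\psi_2)\ge(1-r)\sum_jA_j .
$$
At a root, the left side is $\lesssim xN$ by (A.6). Lemma A.2(a) and (A.2) then give $\min(x,1/\gamma_*)\lesssim N/\mu$. Because $\gamma_*N/\mu\to0$, it follows that $x\lesssim N/\mu$.

By Lemma A.2(a) and (b),
$$
\delta-H_j\ge\delta-H(0,s_j)-A_j\ge\delta(1-s_j^2)/2-A_j .
$$
The second bound in (A.6) therefore yields $pD\lesssim x^2\mu+x\sqrt\mu+\sqrt p$. The right side is $\lesssim\sqrt p$ by (A.1).

*Case 2: $d<0$.* Here all $s_j>1$, $\bar s^2=1+D$ and $s_j-1\asymp D/\bar s$. Lemma A.2(c) gives $H(m,1)-\delta\ge A(m,1)/2$. By part (b) of the same lemma,
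$$
H_j-\delta\ge(s_j-1)\delta+s_jA(m_j/s_j,1)/2 .
$$
Put $y=x/\bar s$. The second bound in (A.6), divided by $\bar s$, gives
$$
\frac{pD}{1+D}+\sum_jg(y\gamma_j)\lesssim y\sqrt\mu+\sqrt p. \tag{A.8}
$$
If $y\sqrt\mu>\sqrt p$, then (A.2) and (A.8) imply $\min(\sqrt p,\sqrt\mu/\gamma_*)\lesssim1$, contradicting (A.1). So the right side of (A.8) is at most $2\sqrt p$. It follows that $D\lesssim p^{-1/2}$, that all $s_j\le2$, and that $\sum g(m_j)\lesssim\sqrt p$.

The function $B$ is bounded, smooth and even in $m$, so $|\delta-B_j|\lesssim g(m_j)+D$. Also $|\lambda_js_j^2|=|b\beta w_j|\lesssim x$. Taking $c=1$ in (3.2) and using (A.6), we get
$$
\sum_jA_j\lesssim xN+x\sum_j|\delta-B_j|\lesssim xN .
$$
As in Case 1, this gives $x\lesssim N/\mu$.

Thus (A.7) holds in both cases. Since $\bar v=\omega^2+\beta^2+d$ and $D\to0$, we have $\bar v\lesssim\omega^2+b^2$. Then $b^2=x^2\bar v$ and $x\to0$ imply $|b|\lesssim\omega x\lesssim\Delta$. Hence $\bar v\lesssim\omega^2$ and $|d|\lesssim\omega^2/\sqrt p$. In other words, $|z|\lesssim1$. ∎

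### A.4 Proof of Theorem 3.1, part 2

We construct a design with parameters of order one. Dividing all effects, standard errors and $\tau_0$ by $\sqrt p$ then makes it regular.

Take $\beta_0=\theta_1$. One of $\lambda_\pm(\theta_1)$, say $\lambda$, is not admissible. Choose $\beta_1$ with $\beta_1(\beta_0-\beta_1)/(1+\beta_1^2)=\lambda$. Since $\lambda\ne0$, we have $\beta_1\notin\{0,\beta_0\}$.

A *type* is a triple $(\gamma,\sigma_X,\varsigma)$ with $0<\sigma_X\le\varsigma$, where $\varsigma^2$ stands for $\sigma_Y^2+\tau_0^2$. Any design made of such types has $\theta\le\theta_1$. As a function of $(\beta,d)$, the mean score (3.1) depends only on the type. We find a mixture of types whose mean score has a nonsingular zero at $(\beta_1,1)$.

*Step 1: The mean scores at $(\beta_1,1)$ positively span $\mathbb R^2$.* If not, they lie in a closed half-plane through the origin. Then some $(e_1,e_2)\ne\mathbf 0$ satisfies $e_1b\bar\psi_{1j}+e_2b\beta_1\bar\psi_{2j}\ge0$ for all types. Types with $\sigma_X=\varsigma$ have $\lambda_j=\lambda$, and they realize every $(m,s)\in\mathbb R\times(0,1)$. Each sign of $e_1$ now leads to a contradiction.

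- If $e_1>0$, then (3.3) holds with $c=-e_2/e_1$, including at $s=1$ by continuity. But $\lambda$ is not admissible.
- If $e_1=0$, then $H-\delta$ has constant sign. But it is negative at $m=0$ and positive for large $m$.
- If $e_1<0$, let $\sigma_X\to0$ with $\gamma\ne0$ and $\varsigma$ fixed. The left side tends to $e_1A<0$.

*Step 2: Some finite signed combination of types has value zero and a nonsingular Jacobian at $(\beta_1,1)$.* Call the value and Jacobian at this point the *jet*. The span of the jets of all types is a subspace of $\mathbb R^6$, so it is closed. It therefore contains the following limits.

First let $\sigma_X\to0$ with $\gamma\ne0$ and $\varsigma$ fixed. The second coordinate has limiting jet zero. The first has value $mF/b$ and $\beta$-derivative $-m^2B/b^2$. These pairs span $\mathbb R^2$ as $\gamma$ varies. Indeed, $mB/F\to1$ as $m\to0$, and $mB\equiv F$ would make the bounded nonzero function $F$ linear in $m$.

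Next take $\gamma=0$, divide by $\sigma_X^2$, and let $\sigma_X\to0$. The second coordinate becomes $\varsigma^{-2}f(d/\varsigma^2)$, where
$$
f(x)=\frac{H(0,(1+x)^{-1/2})-\delta}{1+x}<0\qquad(x>0).
$$
Its logarithmic derivative in $d$ at $d=1$ is $xf'(x)/f(x)$ at $x=\varsigma^{-2}$. This is not constant, because $f$ tends to zero at both $0$ and $\infty$ and so is not a multiple of a power.

Combining two values of $\varsigma$ thus gives a second coordinate with value zero, $\beta$-derivative zero and nonzero $d$-derivative. By adding limits of the first kind, we can give the first coordinate value zero and $\beta$-derivative one. The resulting Jacobian is triangular and nonsingular.

*Step 3: The design.* Take a finite set of types whose mean scores positively span $\mathbb R^2$ and which supports the signed weights $\boldsymbol\pi'$ from Step 2. It carries strictly positive weights $\boldsymbol\pi$ with total mean score zero at $(\beta_1,1)$. To obtain them, give each type weight one and cancel the sum by a nonnegative combination.

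The Jacobian determinant for $\boldsymbol\pi+r\boldsymbol\pi'$ is a quadratic in $r$ with nonzero leading coefficient. Choose a small $r$ for which it is nonzero and all weights are positive. Normalize these weights and use them as limiting frequencies, with any $0<\tau_0^2<\min\varsigma^2$. Some type has $\gamma\ne0$, since types with $\gamma=0$ have $\bar\psi_{2j}<0$ at $d=1$.

Let $\mathbf K$ be the Jacobian of the mixture's mean score at $(\beta_1,1)$. By (A.6), $\boldsymbol\psi/p$ converges in probability to this mean score, uniformly near that point. With probability tending to one, the continuous map $(\beta,d)\mapsto(\beta,d)-\mathbf K^{-1}\boldsymbol\psi/p$ therefore sends a sufficiently small fixed closed disc about $(\beta_1,1)$ into itself. Brouwer's theorem gives a spurious root. ∎

### A.5 Proof of Theorem 3.2

Since $\rho''$ is nonincreasing and nonconstant on $(0,\infty)$, we have $B(0,s)>\delta$ for $s<1$. Thus $\zeta>0$. By Lemma A.2(b),
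$$
1-\zeta=\inf_{0<s<1}\frac{\delta-s^2B(0,s)}{(1-s^2)B(0,s)}\ge\frac{\delta}{2\|\rho''\|_\infty}>0. \tag{A.9}
$$
The left side of (3.3) can be written as
$$
A\{1-(c-1)\lambda s^2\}+\lambda s^2\{c\delta-(1-s^2+cs^2)B\}. \tag{A.10}
$$

Let $\lambda>0$. By (A.9), nonnegativity of (A.10) at $m=0$ for all $s$ is equivalent to $c\ge1/(1-\zeta)$. Nonnegativity at $s=1$ as $m\to\infty$ requires $(c-1)\lambda\le1$. Conversely, these two conditions make both terms nonnegative, since $B(m,s)\le B(0,s)$. So $\lambda>0$ is admissible if and only if $\zeta(1+\lambda)\le1$.

Let $\lambda<0$ and take $c=1$. By Lemma A.2(c), (A.10) is at least $A(1-\eta|\lambda|)$. So $\lambda$ is admissible if $\eta|\lambda|\le1$.

Now $|\lambda_-(\theta)|=1+\lambda_+(\theta)$, and for $0<x<1$ the inequality $x\{1+\lambda_+(\theta)\}\le1$ is equivalent to $\theta\le h(x)$. Therefore
$$
h(\max\{\zeta,\eta\})\le\theta^*\le h(\zeta).
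$$
Since $\eta\le1/2$ and $h(1/2)=2\sqrt2$, the general bounds follow.

It remains to show that $\eta\le\zeta$ for Huber's loss with $k^2\le2$. Let $\phi=\Phi'$. Here $B(0,s)=2\Phi(k/s)-1$, and letting $s\to1$ gives $\zeta\ge k\phi(k)/\delta$. So it suffices to prove, at $s=1$ and for $m\ge0$, that
$$
\delta-B\le\frac{k\phi(k)}{\delta}\,mF .
$$
Both sides vanish at $m=0$, and $-\partial_mB=2\phi(k)e^{-m^2/2}\sinh(km)$. Comparing derivatives, it is enough to show
$$
\frac{2\sinh(km)}k\le W(m)+mP(m),\qquad W=\frac{e^{m^2/2}F}{\delta},\quad P=\frac{e^{m^2/2}B}{\delta}. \tag{A.11}
$$

We compare power series. We have $P=\sum_i\nu_im^{2i}/(2i)!$, where $\nu_i=\mathbb E[R^{2i}\mid|R|\le k]$. Since $W'=mW+P$, we also have $W=\sum_iW_im^{2i+1}$, where
$$
W_0=1,\qquad(2i+1)W_i=W_{i-1}+\nu_i/(2i)! .
$$
The coefficients of $m$ on the two sides of (A.11) agree. For $i\ge2$,
$$
W_i\ge\frac{2^ii!}{(2i+1)!}\ge\frac{2k^{2i}}{(2i+1)!}.
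$$

The coefficients of $m^3$ require $k^2\le1+2\nu_1$. The ratio
$$
\frac{\nu_1}{k^2}=\frac{\int_0^1u^2e^{-k^2u^2/2}\,du}{\int_0^1e^{-k^2u^2/2}\,du}
$$
decreases in $k^2$, since its derivative is minus one half of a variance. At $k^2=2$ it equals $\{1-1/(eI)\}/2$, where
$$
I=\int_0^1e^{-u^2}du\ge1-\tfrac13+\tfrac1{10}-\tfrac1{42}>\tfrac2e .
$$
Thus $\nu_1\ge k^2/4$, and so $1+2\nu_1\ge1+k^2/2\ge k^2$. ∎

### A.6 Proof of Theorem 3.3

By symmetry, assume $\beta_0\ge0$. Before rescaling by $p^{-1/2}$, take $\sigma_{Xj}=\sigma_{Yj}=\tau_0=1$. Let a limiting fraction $\pi$ of the $\gamma_j$ equal $\bar\gamma$, and let the rest be zero. All instruments share the same $w$, $s$ and $\lambda=b\beta/(\beta^2+2)$. Replace $\tau^2$ by the coordinate $y$ defined by $s^2=1+\pi y$.

Let $p\to\infty$ and then $\pi\to0$. By (3.1), $(\pi p)^{-1}(b\bar\psi_1,\bar\psi_2/w)$ converges locally uniformly in $(\beta,y)$ to
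$$
(P_1,P_2)=\big((1+\lambda)A+\lambda\delta y,\ \ H-\delta+c_4y\big).
$$
Here $A$ and $H$ are evaluated at $m=b\bar\gamma/\sqrt{\beta^2+2}$ and $s=1$. The combination
$$
f(\beta)=P_1-\lambda\delta P_2/c_4=(1+\lambda)A-\lambda\delta(H-\delta)/c_4
$$
does not depend on $y$.

For a redescending loss, $A\to0$ and $H\to0$ as $|m|\to\infty$. Hence $f(\beta_0+1)\to\lambda\delta^2/c_4<0$ as $\bar\gamma\to\infty$. Fix $\bar\gamma$ with $f(\beta_0+1)<0$. As $\beta\downarrow\beta_0$, we have $\lambda\to0$, $A\sim\delta m^2$ and $H-\delta=O(m^2)$. So $f(\beta')>0$ for some $\beta'\in(\beta_0,\beta_0+1)$.

Consider the rectangle $[\beta',\beta_0+1]\times[-M,M]$ with $M$ large. The function $f$ has strictly opposite signs on one pair of faces, and $P_2$ has strictly opposite signs on the other pair. These signs persist for a sufficiently small fixed $\pi$, for which $\tau^2>0$ throughout the rectangle.

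The bounds (A.6) apply because $\rho'$ has bounded variation. The signs therefore also hold for the sample scores, with probability tending to one. The Poincaré–Miranda theorem gives a root in the rectangle, and this root is spurious. ∎

### A.7 Proof of Theorem 4.1

For uncontaminated data, Stein's identity and the formula $\mathbb E\chi(m+sR)=\chi(m/\sqrt{1+s^2})$ give
$$
\mathbb EU(\beta)=\sum_j\frac{\gamma_j}{\sqrt{v_j}}\,\chi\Big(\frac{b\gamma_j}{\sqrt{2v_j+\tau_0^2}}\Big),
$$
where $v_j$ is evaluated at $\tau^2=0$.

Whatever the value of $\hat\Gamma_j$, the $j$th summand of $\sqrt{1+\beta^2}\,U$ is $\lesssim a_j\xi_j$ in absolute value. By Lemma A.1, the uncontaminated sum is uniformly within $O_p(N)$ of its mean. The contamination changes it by $O_p(L)$.

Put $y=|b|/\sqrt{\omega^2+\beta^2}$. Since $|\chi(t)|\gtrsim\min(|t|,1)$, there is a constant $c_0>0$ such that, uniformly in $\beta$,
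$$
\operatorname{sgn}(b)\sqrt{1+\beta^2}\,U(\beta)\ge c_0\mu\min(y,1/\gamma_*)-O_p(N+L).
$$
By hypothesis, $(\omega+\gamma_*)(N+L)/\mu\to0$. As $y\to1$ when $|\beta|\to\infty$, the continuous function $U$ changes sign with probability tending to one. All its zeros satisfy $y=O_p\{(N+L)/\mu\}=o_p(1)$, and hence $|b|\lesssim\omega y$. This proves the first claim.

Now let $L=O(N)$ and $|S|=O(\sqrt p)$, so that $\tilde\beta-\beta_0=O_p(\Delta)$. By Lemma A.1, the sum in (4.1), viewed as a function on $\mathcal P$, is uniformly within $O_p(\sqrt p)$ of
$$
\sum_j\Big[(1+s_j^2)^{-1/2}\exp\Big\{-\frac{m_j^2}{2(1+s_j^2)}\Big\}-2^{-1/2}\Big].
$$
Take $|b|\le M\Delta$ and $d=\pm M'\omega^2/\sqrt p$. Then $\sum m_j^2=o(\sqrt p)$ by (A.1), and $s_j^2=1-d/v_j$. For large $p$, the display therefore has the sign of $d$ and magnitude $\gtrsim M'\sqrt p$.

The sum in (4.1) is continuous and nondecreasing in $\tau^2$. Taking $M$ and $M'$ large shows that a solution exists with probability tending to one and that $\tilde\tau^2-\tau_0^2=O_p(\omega^2/\sqrt p)$. ∎

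### A.8 Proof of Theorem 4.2

We first extend Lemmas A.3 and A.4 to case 2. In (A.5), every term involving $\hat\Gamma_j$ carries a factor $\rho'(t_j)$ or $\rho''(t_j)$. For a redescending loss, these factors vanish unless $t_j$ lies in a fixed bounded interval. So the normalized derivatives of a contaminated summand are still $\lesssim\varepsilon_j\xi_j^2$. Moreover,
$$
\sum_{j\in S}\varepsilon_j\le(1+\gamma_*)L/\mu+|S|/p\to0 .
$$
Thus Lemma A.4 continues to hold.

Similarly, the contamination changes the two coordinates of $G(0)$ by $O_p(L/N)$ and $O_p(|S|/\sqrt p)$. Both are $o_p(1)$, so Lemma A.3 also holds. The proof of Theorem 2.1 therefore applies in both cases.

The remaining step is the usual argument for iterated one-step estimators [1]. Let $\hat z=z(\hat\vartheta)$ and $z^{(0)}=z(\tilde\vartheta)$. Both are $O_p(1)$, the latter by Theorem 4.1. Newton's method is affine invariant, so its iterates satisfy
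$$
z^{(i+1)}=z^{(i)}-\nabla G(z^{(i)})^{-1}G(z^{(i)}).
$$
Suppose $|\hat z|,|z^{(0)}|\le M/3$. By Lemma A.4 and (A.3), outside an event of vanishing probability,
$$
|z^{(i+1)}-\hat z|\le|z^{(i)}-\hat z|/2\quad\text{whenever }|z^{(i)}|\le M .
$$
By induction, the iterates stay in the disc and converge to $\hat z$. Since $M$ is arbitrary, the theorem follows.

Finally, we verify that the order $o(\sqrt p)$ cannot be improved. Take a regular design with $|S|\asymp\sqrt p$, and make the outliers so large that $\rho'(t_j(\vartheta_0))=0$ for $j\in S$. The bounds above still give Lemma A.4 and $G(0)=O_p(1)$, and hence (A.4). But $\psi_2(\vartheta_0)$ is now shifted by $-\delta\sum_{j\in S}w_j+o_p(\sqrt p)$. This shift has the same order as its standard deviation, so (2.2) fails. ∎
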